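# Core Decomposition in Constant Parallel Rounds, and in O(log log n) Rounds with Sublinear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two basic problems of density-based network clustering, $k$-core decomposition and densest subgraph, in the massively parallel computation (MPC) model. Ghaffari, Lattanzi and Mitrović (ICML'19) approximate all coreness values within a factor $1+\varepsilon$ in $O(\log\log n)$ randomized rounds, using $\tilde O(n)$ memory per machine. We give a deterministic algorithm that takes $O(1)$ rounds and has error at most $\varepsilon c^{3/4}$ on a vertex of coreness $c$.

With $n^\delta$ memory per machine, we compute $(2+\varepsilon)$-approximate coreness values and a $(1+\varepsilon)$-approximate densest subgraph in $O(\log\log n)$ rounds. The previous bound for these factors was $O(\sqrt{\log n}\log\log n)$. For coreness, the 1-vs-2 cycles conjecture implies that this round complexity is optimal and that any constant factor below 2 needs $\Omega(\log n)$ rounds.

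## 1. Introduction

Dense regions of a network are natural candidates for clusters, and two standard notions describe them. The densest subgraph is the vertex set with the largest ratio of edges to vertices. The $k$-core decomposition gives a whole hierarchy: the *coreness* $c(v)$ is the largest $k$ such that $v$ lies in a subgraph of minimum degree $k$.

Sequential algorithms for both problems make a long chain of dependent updates, such as deleting low-degree vertices one after another. When the network is spread over many machines, the length of this chain governs the cost. We study how far it can be compressed.

**The MPC model.** In this model (Karloff et al., 2010; Goodrich et al., 2011), a graph with $n$ vertices and $m$ edges is distributed over machines with $S$ words of memory each. In one round, every machine computes locally and then sends and receives at most $S$ words. We consider the almost linear regime $S=\tilde O(n)$ and the sublinear regime $S=O(n^\delta)$, for a constant $\delta\in(0,1)$.

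### 1.1. Our Contributions

**$k$-core decomposition.** With almost linear memory, Esfandiari et al. (2018) obtain a $(1+\varepsilon)$-approximation in $O(\log n)$ rounds, and Ghaffari et al. (2019a) in $O(\log\log n)$ rounds. Both algorithms are randomized. Our first result needs a constant number of rounds and no randomness.

**Theorem 1.** *Let $\delta\in(0,1)$ be a constant and let $0<\lambda\le n^{1-\delta}$. A deterministic algorithm with $\tilde O(n/\lambda)$ memory per machine computes, in $O(1)$ rounds, values satisfying*
$$c(v)\le \tilde c(v)\le c(v)+\max\{\lambda,\ \lambda^{1/4}c(v)^{3/4}\}\qquad\text{for all } v.$$
*Its total memory and local running time are polynomial. Given $O(\log n)$ random bits, the same guarantee holds whp with total memory $\tilde O(m+n)$.*

Isolated vertices receive the value 0. Hence $\lambda=\varepsilon^4$ gives memory $\tilde O(n)$ and
$$c(v)\le\tilde c(v)\le c(v)+\varepsilon c(v)^{3/4}\le(1+\varepsilon)c(v).$$
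At the other end, memory $\tilde O(n^\delta)$ suffices to $(1+\varepsilon)$-approximate every coreness value above $n^{1-\delta}$ in $O(1)$ rounds.

We next consider all coreness values in the sublinear regime. Ghaffari et al. (2019a) achieve the factor $2+\varepsilon$ in $O(\sqrt{\log n}\log\log n)$ rounds. Mitrović et al. (2026) achieve $(2+\varepsilon)(t+1)$ in $\log^{1/(t+2)}n\cdot\mathrm{poly}(\log\log n)$ rounds. They ask whether any constant factor is possible in $\mathrm{poly}(\log\log n)$ rounds.

**Theorem 2.** *For all constants $\varepsilon,\delta\in(0,1)$, $(2+\varepsilon)$-approximate coreness values of all vertices can be computed whp in $O(\log\log n)$ rounds, with $O(n^\delta)$ memory per machine and $\tilde O(m+n^{1+\delta})$ total memory.*

**Densest subgraph.** In the sublinear regime, Ghaffari et al. (2019a) achieve the factor $1+\varepsilon$ in $O(\sqrt{\log n}\log\log n)$ rounds. Mitrović et al. (2026) achieve $4+\varepsilon$ and $6+\varepsilon$ in about $\log^{1/3}n$ and $\log^{1/4}n$ rounds, respectively, and pose the same question.

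**Theorem 3.** *A $(1+\varepsilon)$-approximate densest subgraph can be computed whp within the round and memory bounds of Theorem 2.*

**Lower bounds.** The 1-vs-2 cycles conjecture concerns polynomially many machines with $N^{1-\Omega(1)}$ memory each. It states that they cannot whp distinguish one $N$-cycle from two $N/2$-cycles in $o(\log N)$ rounds (see Coy & Czumaj, 2022).

**Theorem 4.** *Assume this conjecture, and consider algorithms that succeed whp using polynomially many machines with $\tilde O(n^\delta)$ memory each.*

*(A) No constant-factor approximation of coreness runs in $o(\log\log n)$ rounds.*

*(B) Let $K=\lceil n^\beta\rceil$ for a constant $0\le\beta<1-\delta$. No $o(\log n)$-round algorithm distinguishes maximum coreness $K$ from maximum coreness $2K$.*

By (B), the memory in Theorem 1 is conditionally optimal up to $n^{o(1)}$ factors. The case $\beta=0$ gives a conditional negative answer to the question of Ghaffari et al. (2019a), who asked for $(1+\varepsilon)$-approximate coreness in $o(\log n)$ rounds with sublinear memory. We prove no lower bound for densest subgraph.

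### 1.2. Related Work

The closest works are Ghaffari et al. (2019a), Mitrović et al. (2026), and the $\mathrm{poly}(\log\log n)$-round, $O(\log\log n)$-approximate orientation algorithm of Ghaffari & Grunau (2025).

Section 3 uses vertex sampling as in Ghaffari et al. (2019a), and analyzes samples along a fixed peeling order as in Esfandiari et al. (2018). Edge sampling can also be combined with sketches that support peeling (Becker et al., 2011; Farach-Colton & Tsai, 2016). We regard the weakest form of Theorem 1 (randomized, factor $1+\varepsilon$, memory $\tilde O(n)$) as implicit in that line of work. To our knowledge, it does not give the explicit derandomization, the smaller error, or the smaller memory. Our degree estimator adapts the median-of-averages sampler of Bellare et al. (1993). Czumaj et al. (2021) give a general but non-uniform derandomization with polynomially many machines.

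Sections 4 and 5 start from a known process in which each edge repeatedly picks its less loaded endpoint (Danisch et al., 2017). We analyze it by multiplicative weights, which Bahmani et al. (2014) applied to densest subgraph, and round by level sets (Charikar, 2000). The implementation uses graph exponentiation (Lenzen & Wattenhofer, 2010), overlapped with the simulation as in Ghaffari et al. (2020). Lemma 15 uses the path-counting idea of Ghaffari & Grunau (2025). The new ingredient is that each edge learns how often it needs to be updated.

Approximating coreness below the factor 2 is P-complete (Anderson & Mayr, 1984). Theorem 4 parallels the distributed lower bounds of Chan et al. (2021). Unlike bounds obtained by the lifting method of Ghaffari et al. (2019b), it is not restricted to component-stable algorithms.

## 2. Preliminaries

The graph $G=(V,E)$ is simple, $V=\{0,\dots,n-1\}$, and $n$ is sufficiently large. We write $d(v)$ for the degree, $d(v,A)=|N(v)\cap A|$, and $\mathrm{vol}(A)=\sum_{v\in A}d(v)$. For a weight function $w$, we write $w(A)=\sum_{v\in A}w(v)$.

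Logarithms are binary, $\tilde O$ hides powers of $\log n$, and hidden constants may depend on $\varepsilon$ and $\delta$. "Whp" means with probability at least $1-1/n$.

**$k$-core decomposition.** The $k$-core is $\{v:c(v)\ge k\}$. An $\alpha$-approximate coreness value lies in $[c(v),\alpha c(v)]$.

Fix a *peeling order*, obtained by repeatedly deleting a vertex of minimum degree. Coreness is nondecreasing along this order, and each $v$ has at most $c(v)$ later neighbors (Matula & Beck, 1983). Call the earlier endpoint of an edge its *tail*. The following is immediate.

**Observation 5.** *Let $U=\{v:c(v)\le k\}$. Every edge meeting $U$ has its tail in $U$, and every vertex of $U$ is the tail of at most $k$ edges. Thus, for every $A\subseteq V$, at most $k|A\cap U|$ edges of $G[A]$ meet $U$.*

**Densest subgraph.** The density of a nonempty set $A$ is $|E(A)|/|A|$, and $\rho^\star$ is the maximum density. A set is $\alpha$-approximate if its density is at least $\rho^\star/\alpha$.

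**Tools.** With $n^{\Omega(1)}$ memory per machine, sorting and prefix sums on polynomially many items take $O(1)$ deterministic rounds and linear total memory (Goodrich, 1999; Goodrich et al., 2011). Hence, in $O(1)$ rounds, we can sum values by key, and every machine can fetch any collection of records that fits in its memory.

We use the following Chernoff bound. If $Z$ is a sum of independent indicators, $\mathbb E Z\le\mu$ and $\varepsilon\le1$, then $\Pr[|Z-\mathbb EZ|>\varepsilon\mu]\le2e^{-\varepsilon^2\mu/3}$. We also use an explicit sampler.

**Theorem 6** (Zuckerman, 1997). *For all $r$ and $\eta>0$, an efficient algorithm maps a random seed of $O(r+\log\frac1\eta)$ bits to $\ell=\mathrm{poly}(r,\log\frac1\eta)$ strings in $\{0,1\}^r$ with the following property. For every $F\subseteq\{0,1\}^r$, with probability at least $1-\eta$, the fraction of the strings lying in $F$ is within $1/4$ of $|F|/2^r$.*

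## 3. $(1+\varepsilon)$-approximate Coreness in Constant Rounds

This section proves Theorem 1.

**Intuition.** To find coreness values near $K$ from a small sample, one must first discard the edges among vertices of much larger coreness. Earlier MPC algorithms therefore process the values from large to small.

It is enough, however, to know a set $W$ of volume $\tilde O(Kn)$ that contains all vertices of coreness at most $K$. We find such a set by a rough peeling process that tolerates an error of about $d(v)/\log n$ in the degree of $v$. This accuracy needs only polylogarithmically many samples per vertex, however large the degree. All scales $K$ can then be handled at once.

### 3.1. A Degree Sketch

Let $q\in[n,2n)$ be a power of two, and identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. A random affine map $g:\mathbb F_q\to\mathbb F_q$ is described by $2\log q$ bits and has uniform, pairwise independent values.

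A *rate* is a multiple of $1/q$ in $(0,1]$. For a rate $p$, let $R_g(p)=\{u\in V:g(u)<pq\}$. For $x\ge1/q$, let $\langle x\rangle=\min\{1,\lceil xq\rceil/q\}$. Then
$$\langle x\rangle\le2x\qquad\text{and}\qquad 1/\langle x\rangle-1\le1/x.$$

The sketch takes a set $Y\subseteq V$ and rates $p_v$ for $v\in Y$. Put $p=\max_vp_v$ and $s(v)=1+p_vd(v)$. It is built as follows.

- Draw affine maps $g_1,\dots,g_\ell$ using Theorem 6 with $\eta=n^{-3}$. The seed has $O(\log n)$ bits, and $\ell=\tilde O(1)$.
- Call a map $g$ *heavy* if $s(R_g(p)\cap Y)>20p\,s(Y)$. Let $R$ be the union of the sets $R_{g_i}(p)$ over the non-heavy $g_i$.
- For $v\in Y$, let $N_i(v)=N(v)\cap R_{g_i}(p_v)$. Replace this list by the empty list if $g_i$ is heavy or the list is longer than $20p_vd(v)$.

For $v\in Y$ and $A\subseteq V$, define
$$\hat d(v,A)=\operatorname{median}_{i\le\ell}\ |N_i(v)\cap A|/p_v .$$

**Lemma 7.** *(A) For every seed, $\hat d(v,A)$ is nondecreasing in $A$ and depends only on $A\cap R$. The vertices of $R\cap Y$ and their lists occupy $O(\ell^2p\,s(Y))$ words.*

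*(B) For each fixed pair $(v,A)$, with probability at least $1-n^{-3}$,*
$$|\hat d(v,A)-d(v,A)|\le5\sqrt{d(v,A)(1/p_v-1)}.\tag{1}$$

*Proof.* All lists lie in $R$, and the median is monotone. A vertex $v$ needs $O(\ell s(v))$ words, and $s(R\cap Y)\le20\ell p\,s(Y)$. This proves (A).

For (B), consider a uniformly random $g$. By Markov's inequality, it is heavy with probability at most $1/20$, and it gives $v$ an overlong list with probability at most $1/20$. The variable $|N(v)\cap A\cap R_g(p_v)|/p_v$ has mean $d(v,A)$ and variance $d(v,A)(1/p_v-1)$. By Chebyshev's inequality, its error exceeds the bound in (1) with probability at most $1/25$.

So at most a $0.14$ fraction of all maps fail in one of these three ways. By Theorem 6, with probability at least $1-n^{-3}$, fewer than half of the $g_i$ fail. The median then satisfies (1). ∎

### 3.2. The Main MPC Algorithm

Let $L=\lfloor\log n\rfloor+1$. A *scale* is a power of two $K$ with $\max\{1,\lambda\}\le K\le4n$. For each scale, put $\Delta=\lambda^{1/4}K^{3/4}/8$, so that $\Delta\le K/8$.

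> **Algorithm 1: Estimating coreness at scale $K$**
>
> **Input:** $G$ and $K$. **Output:** a value $\kappa_K(v)\in\{0,\dots,K\}$ for each $v$.
>
> 1. Let $\tau(v)=8K+d(v)/(2L)$. Build a sketch $\hat d_1$ with $Y=V$ and $p_v=\langle50/\tau(v)\rangle$.
> 2. Let $A_0=V$ and $A_{i+1}=\{v:\hat d_1(v,A_i)>\tau(v)\}$. Put $W=V\setminus A_L$.
> 3. If $W=\emptyset$ or $\mathrm{vol}(W)>64KLn$, return $\kappa_K\equiv K$.
> 4. Using a second seed, build a sketch $\hat d_2$ with $Y=W$ and all rates equal to $\langle25K/\Delta^2\rangle$.
> 5. For $k=0,\dots,K$, let $C_k$ be the largest set $C\supseteq V\setminus W$ such that $\hat d_2(v,C)\ge k-\Delta$ for all $v\in C\cap W$.
> 6. Return $\kappa_K(v)=\max\{k:v\in C_k\}$.

Both arguments of $\langle\cdot\rangle$ are at least $1/n$, so the rates are defined. By monotonicity, the sets allowed in Step 5 are closed under union. Thus $C_k$ exists, and $V=C_0\supseteq\dots\supseteq C_K$. Let $U=\{v:c(v)\le K\}$.

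**Lemma 8.** *With probability $1-O(L/n^2)$, we have $U\subseteq W$ and $\mathrm{vol}(W)\le64KLn$.*

*Proof.* Define two decreasing sequences that do not depend on the seed. Let $A_0^+=A_0^-=V$, and
$$A_{i+1}^+=\{v:d(v,A_i^+)>4K\},\qquad A_{i+1}^-=\{v:d(v,A_i^-)>2\tau(v)\}.$$
With the stated probability, (1) holds for all $2nL$ pairs $(v,A_i^\pm)$ with $i<L$. For such a pair with true degree $x$, the error is at most $\sqrt{x\tau(v)/2}$. The estimate is therefore at most $\tau(v)$ if $x\le\tau(v)/2$, and greater than $\tau(v)$ if $x>2\tau(v)$. Since $4K\le\tau(v)/2$, monotonicity and induction give
$$A_i^-\subseteq A_i\subseteq A_i^+\qquad(i\le L).$$

By Observation 5, $\sum_{v\in A_i^+\cap U}d(v,A_i^+)\le2K|A_i^+\cap U|$. Hence $|A_{i+1}^+\cap U|\le|A_i^+\cap U|/2$. So $A_L^+\cap U=\emptyset$, and $U\subseteq W$.

Let $D_i=V\setminus A_i^-$. Every $v\in D_{i+1}$ has $d(v,D_i)\ge(1-1/L)d(v)-16K$. Summing over $v\in D_{i+1}$ gives
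$$(1-1/L)\,\mathrm{vol}(D_{i+1})\le\mathrm{vol}(D_i)+16Kn .$$
Since $D_0=\emptyset$ and $(1-1/L)^{-L}\le4$, we get $\mathrm{vol}(W)\le\mathrm{vol}(D_L)\le64KLn$. ∎

**Lemma 9.** *With probability $1-O(L/n^2)$, every vertex satisfies $\min\{c(v),K\}\le\kappa_K(v)\le c(v)+2\Delta$.*

*Proof.* Fix a first seed for which the conclusion of Lemma 8 holds. If $W=\emptyset$, all coreness values exceed $K$ and we are done.

Otherwise, for $v\in W$, fix a set $P_v$ of exactly $\min\{c(v),K\}$ neighbors of coreness at least $c(v)$. For $v\in U$, let $Q_v$ be its set of later neighbors. With probability at least $1-2/n^2$, the sketch $\hat d_2$ satisfies (1) for all pairs $(v,P_v)$ and $(v,Q_v)$. These sets have size at most $K$, so each error is at most $\Delta$.

For the lower bound, let $C$ be the $k$-core, where $k\le K$. It contains $V\setminus W$. Each $v\in C\cap W$ has $P_v\subseteq C$ and $|P_v|\ge k$, so $\hat d_2(v,C)\ge\hat d_2(v,P_v)\ge k-\Delta$. Thus $C\subseteq C_k$.

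For the upper bound, let $k=\kappa_K(v)$ and let $u$ be the earliest vertex of $C_k$. Then $c(u)\le c(v)$. If $c(u)>K$, we have $k<c(v)$. Otherwise $u\in U\subseteq W$ and $N(u)\cap C_k\subseteq Q_u$, so
$$k-\Delta\le\hat d_2(u,C_k)\le\hat d_2(u,Q_u)\le c(u)+\Delta\le c(v)+\Delta.\qquad∎$$

We run all scales in parallel with the same two seeds, and output
$$\tilde c(v)=\min\big(\{d(v)\}\cup\{\kappa_K(v):\kappa_K(v)<K\}\big).$$
Whp the conclusion of Lemma 9 holds at every scale. Every candidate in the minimum is then at least $c(v)$.

For $c(v)\ge1$, take the least power of two $K\ge\max\{2c(v),\lambda\}$. It satisfies $K\le4\max\{c(v),\lambda\}$, so it is a scale. Also $\kappa_K(v)\le K/2+K/4<K$, so $\kappa_K(v)$ is a candidate. Therefore
$$\tilde c(v)-c(v)\le2\Delta\le\lambda^{1/4}\max\{c(v),\lambda\}^{3/4},$$
which is the error claimed in Theorem 1.

### 3.3. MPC Implementation

Once the seed is broadcast, a sketch is built by hashing and counting. This takes $O(1)$ rounds and $\tilde O(m+n)$ total memory.

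In Step 2, we have $p=O(1/K)$ and $s(v)=O(L)$. By Lemma 7(A), the vertices of $R$ and their lists occupy $\tilde O(n/K)\le\tilde O(n/\lambda)$ words. One machine collects them and computes all the sets $A_i\cap R$. Each vertex then looks up which of its list entries lie in $A_{L-1}$, which decides whether it is in $W$.

In Step 5, we have $p=O(1/\sqrt{\lambda K})$. Step 3 and $K\ge\lambda$ ensure that
$$p\,s(W)\le pn+p^2\,\mathrm{vol}(W)=O(Ln/\lambda).$$
So one machine can collect $R\cap W$ and its lists. Any other vertex appearing in these lists lies outside $W$ and is never deleted.

For each $k$, this machine starts from $R$ and repeatedly deletes vertices of $R\cap W$ whose estimated degree in the current set is below $k-\Delta$. No vertex of $C_k$ is deleted, by monotonicity. The remaining set together with $V\setminus W$ is allowed in Step 5. Hence the remaining set is exactly $C_k\cap R$, and the machine learns $\kappa_K$ on $R\cap W$.

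By maximality, a vertex $v\in W$ lies in $C_k$ if and only if $\hat d_2(v,C_k)\ge k-\Delta$. So $v$ obtains $\kappa_K(v)$ from the values of its list entries. There are at most $20\ell pn=\tilde O(n/\lambda)$ entries, so they fit on a machine. This proves the randomized statement.

These round and memory bounds hold for every pair of seeds, and there are only polynomially many pairs. The deterministic algorithm runs all pairs in parallel and gives each vertex the median of its outputs. More than half of the runs are correct, so every median is correct. This proves Theorem 1. ∎

## 4. $(2+\varepsilon)$-approximate Coreness with Sublinear Memory per Machine

This section proves Theorem 2. By rescaling $\varepsilon$, it suffices to obtain the factor $2+O(\varepsilon)$. We assume that $\varepsilon\le1/20$ and that $1/\varepsilon$ is an integer.

**Intuition.** Suppose each edge repeatedly adds one unit to the *height* of its lower endpoint. Averaging these choices over time gives a balanced fractional orientation. If heights grow at bounded speed, an edge whose endpoints are far apart in height rarely needs to compare them.

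We therefore give each edge a *period* between comparisons. The period is halved when the endpoints turn out to be close while neither grows at full speed. This rule has three consequences.

- An edge is halved only $O(\log\log n)$ times, so the phases in which this happens hardly affect its average.
- Each vertex has few edges of short period, so a long phase depends on few vertices.
- Periods fall by at most a factor 2 per phase, so one exponentiation step per phase keeps track of these dependencies.

Let $k=O(\log n)$ be a positive multiple of $\varepsilon$. Larger thresholds will be handled by sampling. Let $T$ be the least power of two that is at least $\varepsilon^{-3}\log n$, and put
$$M=k/\varepsilon,\qquad H=(1+2\varepsilon)kT,\qquad B=n^{\delta/5}.$$
Let $\Lambda$ be the largest power of two with $(2TM\Lambda)^\Lambda\le B$. Then $\Lambda=\Theta(\log n/\log\log n)$, $\Lambda$ divides $T$, and $\Lambda\log\Lambda\le\log n\le\varepsilon T$. We group the $T$ steps into $T/\Lambda=O(\log\log n)$ *phases* of $\Lambda$ steps.

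> **Algorithm 2: Load balancing with adaptive periods**
>
> **Input:** $G$ and $k$. **Output:** heights $h_t(v)$ and counts $a(v,u)$.
>
> 1. Set $h_0(v)=0$ for every vertex and $j(e)=\Lambda$ for every edge.
> 2. For $t=0,\dots,T-1$:
>    - (a) *Inspect* each edge $e=uv$ whose period $j(e)$ divides $t$. If $j(e)=1$ or $|h_t(u)-h_t(v)|>j(e)M$, *assign* it to its lower endpoint, breaking ties by identifier. Otherwise make it *idle*. An edge keeps its status until its next inspection.
>    - (b) An assigned edge charges 1 to its chosen endpoint. An idle edge charges $2^{-j(e)}$ to both endpoints.
>    - (c) Set $h_{t+1}(v)=h_t(v)+\min\{M,\text{ total charge to }v\}$. Call $v$ *saturated* at this step if the increase is $M$. Call an edge *clean* if neither endpoint is saturated.
>    - (d) If the step ends a phase, halve the period of every edge that was both idle and clean at some step of this phase.
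> 3. Let $a(v,u)$ be the number of steps at which $uv$ was clean and assigned to $v$.

An edge of period 1 is never idle, so all periods remain powers of two dividing $\Lambda$. Heights are multiples of $2^{-\Lambda}$ and fit in $O(1)$ words.

### 4.1. Analysis of Algorithm 2

Let $w_t(v)=\exp(\varepsilon h_t(v)/M)$ and $X=\{v:h_T(v)\le H\}$.

**Lemma 10.** *Suppose that a set $U$ satisfies, for every $t<T$,*
$$\sum_{uv\in E:\ \{u,v\}\cap U\ne\emptyset}\min\{w_t(u),w_t(v)\}\le k\,w_t(U).\tag{2}$$
*Then $U\subseteq X$.*

*Proof.* Let an edge $uv$ of period $j$ charge $\gamma_u$ and $\gamma_v$ to its endpoints at step $t$. We claim that
$$\gamma_uw_t(u)+\gamma_vw_t(v)\le\min\{w_t(u),w_t(v)\}.\tag{3}$$
Since the last inspection, the height difference has changed by at most $(j-1)M$. If the edge is assigned, its chosen endpoint is thus still no higher than the other, and (3) holds. If it is idle, then $j\ge2$ and the heights differ by at most $2jM$. Now (3) follows from $2^{-j}(1+e^{2\varepsilon j})\le1$.

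Summing (3) over the edges meeting $U$ and applying (2) gives
$$\sum_{v\in U}\big(h_{t+1}(v)-h_t(v)\big)w_t(v)\le k\,w_t(U).$$
Since $e^x\le1+(1+\varepsilon)x$ for $0\le x\le\varepsilon$, we obtain $w_{t+1}(U)\le(1+(1+\varepsilon)\varepsilon k/M)\,w_t(U)$. Hence every $v\in U$ has $w_T(v)\le n\exp((1+\varepsilon)\varepsilon kT/M)$. Taking logarithms,
$$h_T(v)\le(1+\varepsilon)kT+k\varepsilon^{-2}\ln n\le H.\qquad∎$$

**Lemma 11.** *Every $v\in X$ has $\sum_{u\in N(v)}a(v,u)\le H$. Every edge $uv$ of $G[X]$ has*
$$(1-5\varepsilon)T\le a(u,v)+a(v,u)\le T.$$

*Proof.* An unsaturated vertex rises by its full charge, so $\sum_ua(v,u)\le h_T(v)$. Each step contributes to at most one of the two counts of an edge, which gives the upper bound.

A vertex of $X$ is saturated in at most $H/M\le2\varepsilon T$ steps. So an edge of $G[X]$ is clean in all but $4\varepsilon T$ steps. It can be both idle and clean only in phases after which it is halved. There are at most $\log\Lambda$ such phases, containing at most $\Lambda\log\Lambda\le\varepsilon T$ steps. In every other step it is clean and assigned. ∎

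### 4.2. The Main MPC Algorithm

We use the counts to define a peeling process in which each vertex of $X$ influences few others. For an edge $uv$, let $b(u,v)=a(u,v)$ if $u\in X$, and $b(u,v)=T$ otherwise. Put $Z_0=V$ and
$$Z_{i+1}=(V\setminus X)\cup\Big\{v\in X:\sum_{u\in N(v)\cap Z_i}b(u,v)>(1+\varepsilon)kT\Big\}.\tag{4}$$
By induction, these sets are decreasing.

**Lemma 12.** *The set $Z_T$ contains no vertex of coreness at most $k$, and contains every vertex of coreness greater than $(2+18\varepsilon)k$.*

*Proof.* Let $U=\{v:c(v)\le k\}$. Bound each minimum in (2) by the weight of the edge's tail. Observation 5 then gives (2), so $U\subseteq X$.

Consider the sum of $b(u,v)$ over $v\in Z_i\cap U$ and $u\in N(v)\cap Z_i$. Each edge of $G[Z_i]$ meeting $U$ contributes at most $T$. By Observation 5, the sum is at most $kT|Z_i\cap U|$. Thus $|Z_{i+1}\cap U|\le|Z_i\cap U|/(1+\varepsilon)$. As $(1+\varepsilon)^T>n$, the first claim follows.

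Let $C=\{v:c(v)>(2+18\varepsilon)k\}$, and suppose $C\subseteq Z_i$. A vertex $v\in C\cap X$ has more than $(2+18\varepsilon)k$ neighbors in $C$. Each such neighbor $u$ satisfies $b(u,v)+a(v,u)\ge(1-5\varepsilon)T$, by Lemma 11 if $u\in X$ and by definition otherwise. The sum in (4) therefore exceeds
$$(2+18\varepsilon)(1-5\varepsilon)kT-H\ \ge\ (2+3\varepsilon)kT-H\ =\ (1+\varepsilon)kT .$$
So $C\subseteq Z_{i+1}$, and the second claim follows by induction. ∎

We now treat all thresholds $K=(1+\varepsilon)^i\le2n$, $i\ge0$, in parallel. Keep each edge independently with probability $p=\min\{1,15\varepsilon^{-2}\ln n/K\}$. Let $k$ be the least multiple of $\varepsilon$ that is at least $(1+\varepsilon)pK$. Since $pK\ge1$, we have $k\le(1+2\varepsilon)pK=O(\log n)$. Run Algorithm 2 and process (4) on the sample, and label the vertices outside $Z_T$ by BELOW.

The following facts hold trivially when $p=1$. By the Chernoff bound, they hold whp for all other thresholds.

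- Every vertex with $c(v)\le K$ keeps at most $k$ later neighbors. The earliest vertex of any subgraph containing such a vertex also has coreness at most $K$ in $G$. So these vertices have coreness at most $k$ in the sample.
- Every vertex of $\{v:c(v)\ge(2+30\varepsilon)K\}$ keeps at least $(1-\varepsilon)(2+30\varepsilon)pK>(2+18\varepsilon)k$ neighbors in that set.

By Lemma 12, vertices of the first kind are labeled BELOW and vertices of the second kind are not. For a non-isolated $v$, let $K(v)$ be the least threshold at which it is labeled BELOW. Then
$$c(v)<(2+30\varepsilon)K(v)\le(2+30\varepsilon)(1+\varepsilon)c(v).$$
We output $(2+30\varepsilon)K(v)$, and 0 for isolated vertices.

### 4.3. MPC Implementation

Fix a phase and number its steps $0,\dots,\Lambda-1$. Call an edge *fast* if its period is less than $\Lambda$. A walk with edges $e_1,\dots,e_r$, where $r\ge0$, is *timed* if there are integers
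$$\Lambda>t_1>\dots>t_r>0\qquad\text{with } j(e_i)\mid t_i \text{ for all } i.$$
The *view* $\Gamma(v)$ is the set of endpoints of timed walks from $v$. It contains all fast neighbors of $v$, as we may take $t_1=\Lambda/2$.

**Lemma 13.** *In every phase, $|\Gamma(v)|\le B$ for every $v$.*

*Proof.* Let $j\le\Lambda/2$ be a power of two. An edge whose period is now at most $j$ was once idle and clean with period $2j$. At any one step, an unsaturated vertex has fewer than $M4^j$ idle edges of period $2j$. So every vertex has at most $TM4^j$ edges of period at most $j$.

Let $\pi(t)$ be the largest power of two dividing $t$. A timed walk is specified by choosing, for each $t=\Lambda-1,\dots,1$, either no edge or an incident edge of period at most $\pi(t)$. Since $\sum_{t=1}^{\Lambda-1}\pi(t)=\frac12\Lambda\log\Lambda$,
$$|\Gamma(v)|\le\prod_{t=1}^{\Lambda-1}2TM\,4^{\pi(t)}\le(2TM\Lambda)^\Lambda\le B.\qquad∎$$

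**Lemma 14.** *Algorithm 2 can be executed in $O(1)$ rounds per phase within the memory bounds of Theorem 2.*

*Proof.* At the start of a phase, all edges are inspected in $O(1)$ rounds. Edges that are not fast keep their status throughout the phase. The *record* of $v$ consists of:

- its starting height;
- the charge per step from its edges that are not fast;
- its fast edges, with their periods and the starting heights of their other endpoints.

A record has $O(B)$ words, and all records are built in $O(1)$ rounds.

*The records of $\Gamma(v)$ determine the heights of $v$ throughout the phase.* We show by induction on $t$ that the height of $v$ after step $t$ is determined by the records reached by timed walks using times at most $t$. For $t=0$, the record of $v$ suffices.

For $t>0$, we need the previous height of $v$ and the status of each fast edge $vu$. Let $t'\le t$ be the last inspection of this edge. If $t'=0$, the record of $v$ gives its status. Otherwise we need the heights of $v$ and $u$ after step $t'-1$, which are determined by walks using times below $t'$. Each such walk from $u$ can be prefixed by $vu$ at time $t'$. This completes the induction.

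*The views can be maintained.* In the first phase, $\Gamma(v)=\{v\}$. Let $j$ and $\Gamma$ refer to one phase, and $j'$ and $\Gamma'$ to the next. Let $F'(x)$ consist of $x$ and its fast neighbors under $j'$. We claim that
$$\Gamma'(v)\subseteq\bigcup_{x\in\Gamma(v)}\ \bigcup_{y\in F'(x)}\Gamma(y).\tag{5}$$
Take a walk that is timed under $j'$. Since $j(e_i)\in\{j'(e_i),2j'(e_i)\}$, we have $j(e_i)\mid2t_i$, and also $j(e_i)\mid\Lambda$. The prefix with $t_i>\Lambda/2$ is timed under $j$, using the times $2t_i-\Lambda$. The suffix with $t_i<\Lambda/2$ is timed under $j$, using the times $2t_i$. At most one edge lies between them, and it is fast under $j'$. This proves (5).

By Lemma 13, the right side of (5) has at most $B^3$ entries. Vertex $v$ fetches these entries and their new records in $O(1)$ rounds, using $O(B^4)\le O(n^\delta)$ words. It then computes $\Gamma'(v)$ and its own heights for the new phase locally.

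Finally, each edge fetches the $\Lambda+1$ heights of both endpoints. These determine its counts and its next period. The total memory is $\tilde O(m+nB^4)$. ∎

**Lemma 15.** *Given the output of Algorithm 2, the set $Z_T$ can be computed in $O(\log\log n)$ rounds within the same memory bounds.*

*Proof.* Draw an arc $u\to v$ whenever $u,v\in X$ and $a(u,v)>0$. By Lemma 11, out-degrees are at most $H\le TM$. So at most $B$ directed walks of length at most $\Lambda$ start at any vertex. Every vertex collects these walks once, by doubling their length $\log\Lambda$ times.

Split the $T$ iterations of (4) into $O(\log\log n)$ blocks of length $\Lambda$. It suffices to evaluate one block in $O(1)$ rounds. View the block as a circuit with a gate $(v,i)$ for each bit $[v\in Z_i]$, where $v\in X$. A gate compares a weighted sum of its inputs with a threshold. Inputs from $V\setminus X$ and from the previous block are known.

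Call a gate an *ancestor* of every gate it can reach, including itself. Each gate is an ancestor of at most $B$ gates, and the collected walks list all these pairs.

Let $\mathcal Y$ be the set of unevaluated gates, and repeat the following pass.

1. Each gate in $\mathcal Y$ computes the weighted sum of its known inputs and counts its ancestors in $\mathcal Y$.
2. Each gate with at most $B^2$ such ancestors fetches them, along with their partial sums and weighted outgoing arcs. It then evaluates itself locally.

The evaluation is possible because every unknown input of a fetched gate has also been fetched. A pass takes $O(1)$ rounds, $O(B^3)$ words per gate, and $\tilde O(m)$ further words.

There are at most $B|\mathcal Y|$ ancestor pairs within $\mathcal Y$, so at most $|\mathcal Y|/B$ gates remain after a pass. Initially $|\mathcal Y|\le n\Lambda$. Hence $O(1/\delta)$ passes evaluate the block. ∎

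Applying Lemmas 14 and 15 to the $O(\log n)$ thresholds in parallel proves Theorem 2. ∎

## 5. $(1+\varepsilon)$-approximate Densest Subgraph with Sublinear Memory per Machine

We prove Theorem 3 using Algorithm 2 again, with the same conventions on $\varepsilon$. Assume $E\neq\emptyset$, so that $\rho^\star\ge1/2$. A *level set* is a nonempty set of the form $\{v:h_t(v)\ge\theta\}$.

**Lemma 16.** *If $(1+10\varepsilon)k<\rho^\star$, then some level set of Algorithm 2 has density greater than $k$.*

*Proof.* Suppose not. Then, for every $t$,
$$\sum_{uv\in E}\min\{w_t(u),w_t(v)\}=\int_0^\infty|E(\{w_t>x\})|\,dx\le k\int_0^\infty|\{w_t>x\}|\,dx=k\,w_t(V).$$
Lemma 10 gives $X=V$. By Lemma 11, every set $A$ satisfies $(1-5\varepsilon)T|E(A)|\le H|A|$. Hence $\rho^\star\le\frac{1+2\varepsilon}{1-5\varepsilon}k\le(1+10\varepsilon)k$, a contradiction. ∎

**The algorithm.** For each guess $D\in\{\frac12,1,2,4,\dots\}$ with $D\le n$, keep each edge independently with probability $p=\min\{1,15\varepsilon^{-2}\ln n/D\}$. Run Algorithm 2 on this sample for every positive multiple $k\le3pD$ of $\varepsilon$. Among all level sets of all runs, return one that is densest in $G$.

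There are $\tilde O(1)$ runs, and Lemma 14 executes them in parallel. For each of the $\tilde O(1)$ height functions, sort the vertices by decreasing height and count each edge at its later endpoint. Prefix sums then give the densities of all level sets in $O(1)$ rounds.

**Correctness.** The sampling step is standard (Esfandiari et al., 2015). Consider the guess with $D\le\rho^\star<2D$. For a fixed nonempty $A$, apply the Chernoff bound with $\mu=p\rho^\star|A|$. Except with probability $2n^{-5|A|}$, the sampled density of $A$ is within $\varepsilon p\rho^\star$ of $p$ times its true density. (If $p=1$, there is no error.) By a union bound, this holds whp for all $A$.

The maximum density $\rho'$ of the sample then satisfies $\rho'\ge1/2$ and $(1-\varepsilon)p\rho^\star\le\rho'<3pD$. Let $k$ be the largest multiple of $\varepsilon$ with $(1+10\varepsilon)k<\rho'$. This value is among those tried, and
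$$k\ge\frac{\rho'}{1+10\varepsilon}-\varepsilon\ge(1-12\varepsilon)\rho'.$$
By Lemma 16, this run has a level set of sampled density greater than $k$. Its density in $G$ is at least $((1-12\varepsilon)(1-\varepsilon)-\varepsilon)\rho^\star\ge(1-14\varepsilon)\rho^\star$. Rescaling $\varepsilon$ proves Theorem 3. ∎

## 6. Conditional Lower Bounds

We prove Theorem 4 by two reductions from a 1-vs-2 cycles instance on $N$ vertices.

*Proof of (A).* Let $\Omega$ be the set of $2N$ directed edges, and fix a vertex $z$. Define $f(u,v)=(v,w)$, where $w$ is the other neighbor of $v$, except that $f(u,z)=(u,z)$. For any $r\ge N$, the input is one cycle if and only if $f^r(x)$ ends in $z$ for every $x\in\Omega$.

Suppose an $\alpha$-approximation runs in $o(\log\log n)$ rounds. Fix an integer $b>\alpha$ and a constant $\gamma>0$ with $(1+\gamma)\delta<1$. Let $D=\lfloor\gamma\log_bN\rfloor$. We show how to compute $g^D$ from any map $g:\Omega\to\Omega$.

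For each $s\in\Omega$, build a graph on the triples $(x,i,y)$ with $x\in\Omega$, $0\le i\le D$ and $0\le y<b^{D-i}$. For $i<D$, join $(x,i,y)$ to the parent $(g(x),i+1,\lfloor y/b\rfloor)$. This gives a forest with roots $(x,D,0)$. Add a clique on the vertices $(s,0,\cdot)$, all of which lie in the tree rooted at $(g^D(s),D,0)$.

The vertices $(g^i(s),i,\cdot)$, for $0\le i\le D$, induce a subgraph of minimum degree at least $b$. Every other root lies in a tree component and has coreness at most 1. So $(g^D(s),D,0)$ is the only root whose estimate exceeds $\alpha$.

Each graph has $O(N^{1+\gamma})$ vertices and is built in $O(1)$ rounds. The memory per machine is therefore $N^{1-\Omega(1)}$. We handle all $s$ in parallel, taking the majority of $O(\log N)$ independent copies of each. This computes $g^D$ in $o(\log\log N)$ rounds with failure probability at most $N^{-2}$.

Starting from $f$ and repeating $\lceil\log N/\log D\rceil=O(\log N/\log\log N)$ times gives $f^r$ for some $r\ge N$. This takes $o(\log N)$ rounds, contradicting the conjecture. ∎

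*Proof of (B).* Delete one edge, leaving either a path, or a path and a cycle. Let $n=\lceil(2N)^{1/(1-\beta)}\rceil$, so that $NK\le n$. Replace each vertex by $K$ independent copies and each edge by a complete bipartite graph. Pad with isolated vertices to reach $n$ vertices.

The expanded path has maximum coreness $K$: its minimum degree is $K$, and in the order of the path each vertex has at most $K$ later neighbors. The expanded cycle is $2K$-regular. So the maximum coreness is $K$ for one cycle and $2K$ for two. The memory per machine is $\tilde O(N^{\delta/(1-\beta)})=N^{1-\Omega(1)}$, so the conjecture applies. ∎

## 7. Conclusions

Coreness can be $(1+\varepsilon)$-approximated deterministically in $O(1)$ rounds with almost linear memory. With sublinear memory, $O(\log\log n)$ rounds suffice for $(2+\varepsilon)$-approximate coreness, which is conditionally optimal, and for a $(1+\varepsilon)$-approximate densest subgraph.

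Two questions remain. Can the deterministic algorithm work with almost linear total memory? Does approximating the densest subgraph require $\Omega(\log\log n)$ rounds with sublinear memory?
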